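# A short convergence proof for the proximal point version of the SVM^light algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palagi and Sciandrone added a proximal term to the subproblems of the SVM^light decomposition method. They proved that every limit point of the resulting algorithm solves the support vector machine training problem, for any positive semidefinite Hessian and any working set size $q\ge 2$. This note gives a short, self-contained proof in the same setting: the working set consists of the best-ranked indices of two candidate lists, and the subproblems are solved exactly. The proof splits the indices at a single threshold and shows that a certain index set shrinks at each step. The outcome is a bound on the violation of the optimality conditions in terms of the last $l$ steps, where $l$ is the number of variables. Both asymptotic convergence and finite termination follow from this bound.

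*Keywords:* Support vector machines; Decomposition methods; Proximal point; Working set selection

## 1. Introduction

Training a support vector machine (SVM) on $l$ labelled examples leads to the quadratic program

$$
\min\ f(\alpha)=\tfrac12\alpha'Q\alpha-e'\alpha\qquad\text{s.t.}\quad y'\alpha=0,\quad 0\le\alpha\le Ce. \tag{1}
$$

Here $Q$ is symmetric positive semidefinite, $y\in\{-1,1\}^l$, $C>0$ and $e=(1,\dots,1)'$. When $Q$ is too large to store, one optimizes over a small *working set* of $q$ variables at a time. The SVM^light algorithm [1] chooses these variables by ranking the signed components of the gradient.

Lin proved the asymptotic convergence of SVM^light [2] and analysed its stopping criterion [3], assuming that all principal submatrices of $Q$ of order at most $q$ are positive definite. He removed this assumption for $q=2$ in ref. [4].

Palagi and Sciandrone [5] avoided the assumption for every $q\ge2$ by means of a proximal term. Their main theorem [5, Proposition 6] says that every limit point of their proximal point decomposition (PPD) algorithm solves (1). They also showed that the violation of the optimality conditions tends to zero [5, Proposition 7]. The two results have separate proofs. Each distinguishes two cases, extracts several nested subsequences, and follows individual indices as they leave and re-enter the candidate lists.

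Simpler arguments are available for $q=2$. After the finite termination theorem of Keerthi and Gilbert [6], Chen, Fan and Lin [7] proved convergence by a rank-weighted count of the candidates. López and Dorronsoro [8] did so by limiting the number of consecutive steps that are cut short by a bound. These arguments rely on the fact that only two variables move. The results for larger working sets in refs. [9–11] concern relaxed optimality conditions or other selection rules.

The purpose of this note is to obtain both results of ref. [5], for every working set size, from the single inequality

$$
\Delta(\alpha^n)\le 2l\,(\|Q\|+2\tau)\sum_{k=n-l}^{n-1}\|\alpha^{k+1}-\alpha^k\|,\qquad n\ge l, \tag{2}
$$

where $\Delta$ is the violation of the optimality conditions and $\tau>0$ is the proximal parameter. The proof uses no subsequences, no weights and no history of individual indices. Its whole combinatorial content is a pair of set inclusions for one iteration (Lemma 1).

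Several ingredients come from earlier work. The study of consecutive iterations during which the gradient barely changes goes back to ref. [2]. The idea of reaching a contradiction by counting is found in refs. [6,7], and ref. [7] is the closest in method. Proposition 1 below is a standard estimate, and Proposition 2 corresponds to Proposition 5 and Lemma 2 of ref. [5]; both are proved here in full. What appears to be new is the threshold argument of Lemma 1 and the resulting inequality (2).

Section 2 fixes the notation and section 3 describes the algorithm. Section 4 contains the convergence proof, section 5 treats the stopping criterion, and section 6 records two extensions.

## 2. Notation and preliminary results

Let $\mathcal F$ be the feasible set of (1) and $f^*$ the optimal value. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. For $\alpha\in\mathcal F$, define the *scores*

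$$
g_i(\alpha)=-\frac{(\nabla f(\alpha))_i}{y_i}
$$

and the candidate sets

$$
\begin{aligned}
R(\alpha)&=\{i:\ y_i>0,\ \alpha_i<C\}\cup\{i:\ y_i<0,\ \alpha_i>0\},\\
S(\alpha)&=\{i:\ y_i>0,\ \alpha_i>0\}\cup\{i:\ y_i<0,\ \alpha_i<C\}.
\end{aligned}
$$

Thus $i\in R(\alpha)$ when the bounds allow $y_i\alpha_i$ to increase, and $i\in S(\alpha)$ when they allow it to decrease. Membership of $i$ in either set depends on $\alpha$ only through $\alpha_i$. The *violation* at $\alpha$ is

$$
\Delta(\alpha)=\max\Big(\{0\}\cup\{g_i(\alpha)-g_j(\alpha):\ i\in R(\alpha),\ j\in S(\alpha)\}\Big).
$$

**PROPOSITION 1** *For every $\alpha\in\mathcal F$, we have $f(\alpha)-f^*\le lC\,\Delta(\alpha)$.*

*Proof* Omit the argument $\alpha$. Let $\lambda=\max_{i\in R}g_i$, or $\lambda=\min_i g_i$ if $R$ is empty. Then $g_i-\lambda\le0$ on $R$ and $g_i-\lambda\ge-\Delta$ on $S$.

Let $\alpha^*$ solve (1) and put $u_i=y_i(\alpha_i^*-\alpha_i)$. Then $\sum_iu_i=0$ and $|u_i|\le C$. Moreover, $u_i>0$ implies $i\in R$, and $u_i<0$ implies $i\in S$. By convexity,

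$$
f(\alpha)-f^*\le-\nabla f(\alpha)'(\alpha^*-\alpha)=\sum_i(g_i-\lambda)u_i\le lC\Delta.\qquad ■
$$

## 3. The proximal point decomposition algorithm

Write $g^k$, $R^k$, $S^k$ for $g(\alpha^k)$, $R(\alpha^k)$, $S(\alpha^k)$. The working set selection (WSS) rule of ref. [5] takes the $q_1\ge1$ indices of $R^k$ with the highest scores and the $q_2\ge1$ indices of $S^k$ with the lowest scores. SVM^light corresponds to $q_1=q_2$. Only the following property of this choice is needed.

**WSS rule.** The working set is $W^k=I^k\cup J^k$, where $\emptyset\ne I^k\subseteq R^k$, $\emptyset\ne J^k\subseteq S^k$, and

$$
\begin{aligned}
g_i^k&\ge g_p^k\quad\text{for all } i\in I^k,\ p\in R^k\setminus W^k,\\
g_j^k&\le g_p^k\quad\text{for all } j\in J^k,\ p\in S^k\setminus W^k.
\end{aligned} \tag{3}
$$

Ties may be broken arbitrarily, the two groups may overlap, and their sizes may vary with $k$. Property (3) is how the sequential selection of ref. [5] is used in the proofs of that paper. Appendix A shows that the theorem is false if only the first index of each group is required to be extreme.

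**PPD ALGORITHM** Fix $\alpha^0\in\mathcal F$ and $\tau>0$. For $k=0,1,\dots$, until a stopping criterion is met:

1. Choose $W^k$ by the WSS rule.
2. Let $\alpha^{k+1}$ be the solution of

$$
\min\big\{f(\alpha)+\tau\|\alpha-\alpha^k\|^2:\ \alpha\in\mathcal F,\ \ \alpha_p=\alpha_p^k\ \text{ for } p\notin W^k\big\}. \tag{4}
$$

If $R^k$ or $S^k$ is empty, then $\alpha^k$ is optimal by Proposition 1 and the algorithm stops.

## 4. Convergence analysis

Put $s^k=\alpha^{k+1}-\alpha^k$. The scores of the objective of (4) at its minimizer are

$$
h_i^k=g_i^{k+1}-\frac{2\tau s_i^k}{y_i}.
$$

The first result uses only the fact that $\alpha^{k+1}$ solves (4).

**PROPOSITION 2** *The iterates of the PPD algorithm satisfy*

$$
\tau\sum_k\|s^k\|^2\le f(\alpha^0)-f^*, \tag{5}
$$

$$
h_i^k\le h_j^k\qquad\text{for all } i\in W^k\cap R^{k+1},\ \ j\in W^k\cap S^{k+1}. \tag{6}
$$

*Proof* Since $\alpha^k$ is feasible for (4), we have $f(\alpha^{k+1})+\tau\|s^k\|^2\le f(\alpha^k)$. Summing gives (5).

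For $i\ne j$ as in (6), the direction whose only nonzero components are $d_i=1/y_i$ and $d_j=-1/y_j$ is feasible for (4) at $\alpha^{k+1}$. The derivative of the objective of (4) along it is $h_j^k-h_i^k$, which must therefore be nonnegative. ■

The next lemma is the core of the proof. It concerns an iteration in which a threshold separates the indices into high and low ones, in the same way before and after the step.

**LEMMA 1** *Suppose that $\{1,\dots,l\}$ is partitioned into sets $H$ and $L$ such that, for some iteration $k$ and some real $t$,*

$$
g_p^k,\ h_p^k>t\quad\text{for } p\in H,\qquad\qquad g_p^k,\ h_p^k<t\quad\text{for } p\in L. \tag{7}
$$

*Write $A^r=R^r\cap H$ and $B^r=S^r\cap L$. If $A^{k+1}$ and $B^{k+1}$ are nonempty, then*

$$
A^{k+1}\subseteq A^k\qquad\text{and}\qquad B^{k+1}\subseteq B^k,
$$

*and at least one of these inclusions is strict.*

*Proof* By (6) and (7), $W^k$ cannot meet both $A^{k+1}$ and $B^{k+1}$. Assume that it misses $B^{k+1}$. The other case follows by exchanging $(R,I,H,A)$ with $(S,J,L,B)$ and reversing the inequalities.

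Variables outside $W^k$ do not move, so

$$
B^{k+1}\subseteq B^k\setminus W^k.
$$

Take $p\in B^{k+1}$. Then $p\in S^k\setminus W^k$, and (3) gives $g_j^k\le g_p^k<t$ for all $j\in J^k$. Hence $J^k\subseteq B^k$. Since $J^k$ is a nonempty subset of $W^k$, it follows that $B^{k+1}\subsetneq B^k$.

Now take $i\in A^{k+1}$. Then $i\notin J^k$, because $J^k\subseteq L$. So either $i\in I^k$, or $i\notin W^k$ and $\alpha_i$ did not move. Either way $i\in R^k$, and thus $i\in A^k$. ■

A finite set cannot keep shrinking, so a large violation forces the scores to have changed recently. For $n\ge l$, measure this change by

$$
\rho_n=\max_{n-l\le k<n}\ \max\big\{\|g^k-g^n\|_\infty,\ \|h^k-g^n\|_\infty\big\}.
$$

**PROPOSITION 3** *Every iterate $\alpha^n$ with $n\ge l$ satisfies $\Delta(\alpha^n)\le2l\rho_n$.*

*Proof* Suppose that $g_i^n-g_j^n>2l\rho_n$ for some $i\in R^n$ and $j\in S^n$. The $l$ intervals $[g_p^n-\rho_n,\ g_p^n+\rho_n]$ have total length $2l\rho_n$, so some $t\in(g_j^n,g_i^n)$ lies in none of them. Set

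$$
H=\{p:\ g_p^n>t\},\qquad L=\{p:\ g_p^n<t\}.
$$

By the definition of $\rho_n$, condition (7) holds for all $k$ with $n-l\le k<n$. Also $i\in A^n$ and $j\in B^n$.

Apply Lemma 1 for $k=n-1,\ n-2,\ \dots,\ n-l$ in turn. At each step backwards both sets remain nonempty, and their union gains an element. Hence $|A^{n-l}\cup B^{n-l}|\ge l+2$, which is impossible because there are only $l$ indices. ■

The main theorem follows at once.

**PROPOSITION 4** *If the PPD algorithm generates an infinite sequence $\{\alpha^n\}$, then $\Delta(\alpha^n)\to0$ and $f(\alpha^n)\to f^*$. In particular, every limit point of the sequence solves problem* (1).

*Proof* We have $\|g^k-g^n\|_\infty\le\|Q\|\,\|\alpha^k-\alpha^n\|$ and $\|h^k-g^{k+1}\|_\infty\le2\tau\|s^k\|$. The triangle inequality therefore gives

$$
\rho_n\le(\|Q\|+2\tau)\sum_{k=n-l}^{n-1}\|s^k\|.
$$

Together with Proposition 3, this proves (2), for finite as well as infinite runs.

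By (5), $s^k\to0$, so $\Delta(\alpha^n)\to0$. Proposition 1 then gives $f(\alpha^n)\to f^*$. Since $\mathcal F$ is closed and $f$ is continuous, every limit point is optimal. ■

## 5. On the stopping criterion

The test used in refs. [3,5] is $m(\alpha^n)\le M(\alpha^n)+\epsilon$ with $\epsilon>0$, where $m$ is the largest score on $R$ and $M$ is the smallest score on $S$. Since $\Delta=\max\{0,m-M\}$, the test reads $\Delta(\alpha^n)\le\epsilon$. Thus Proposition 4 already contains Proposition 7 of ref. [5]. Inequality (2) also yields an explicit bound, which is not claimed to be sharp.

**PROPOSITION 5** *With the stopping criterion $\Delta(\alpha^n)\le\epsilon$, where $\epsilon>0$, the PPD algorithm performs at most $l(1+X)$ iterations, where*

$$
X=\frac{4l^3(\|Q\|+2\tau)^2\,\big(f(\alpha^0)-f^*\big)}{\tau\epsilon^2}.
$$

*Proof* Let $N=\lfloor X\rfloor+1$ and suppose that the test fails at $n=l,2l,\dots,Nl$. For each such $n$, (2) and the Cauchy–Schwarz inequality give

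$$
\epsilon^2<4l^3(\|Q\|+2\tau)^2\sum_{k=n-l}^{n-1}\|s^k\|^2.
$$

Adding these $N$ inequalities and using (5) gives $N<X$, a contradiction. ■

## 6. Conclusion and remarks

The proof has a simple geometric meaning. A threshold determines a vertex of the box, namely the one where $y_p\alpha_p$ is largest for $p\in H$ and smallest for $p\in L$. The set $A^k\cup B^k$ lists the coordinates in which $\alpha^k$ differs from that vertex. Lemma 1 says that this list gets shorter as long as no score crosses the threshold and a violating pair straddles it.

Proposition 3 uses only the WSS rule, condition (6), and the fact that variables outside the working set stay fixed. This gives two extensions.

*The original SVM^light algorithm.* Let $\tau=0$ and $|W^k|\le q$. Assume, as in refs. [2,3], that all principal submatrices of $Q$ of order at most $q$ have smallest eigenvalue at least $\sigma>0$. Optimality in (4) gives $\nabla f(\alpha^{k+1})'s^k\le0$, and hence $f(\alpha^k)-f(\alpha^{k+1})\ge\frac\sigma2\|s^k\|^2$. So $s^k\to0$, and the proof of Proposition 4 goes through.

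*Nonconvex objectives.* The closing section of ref. [5] mentions more general problems. Let $f$ be continuously differentiable, let the equality constraint be $y'\alpha=c$ with all $y_i\ne0$, and allow arbitrary, possibly infinite, bounds, with $R$ and $S$ defined accordingly. Assume that each $\alpha^{k+1}$ is a global minimizer of (4). Then (6), Lemma 1 and Proposition 3 hold with the same proofs.

Suppose that $\alpha^n\to\bar\alpha$ for $n$ in an infinite set $K$. The nonincreasing sequence $f(\alpha^k)$ then converges to $f(\bar\alpha)$, so $s^k\to0$. By continuity of $\nabla f$, we get $\rho_n\to0$ along $K$, and hence $\Delta(\alpha^n)\to0$ along $K$. The candidate sets are defined by strict inequalities, so $R(\bar\alpha)\subseteq R^n$ and $S(\bar\alpha)\subseteq S^n$ for large $n\in K$. It follows that $\Delta(\bar\alpha)=0$. Some number $\lambda$ is then at least every score on $R(\bar\alpha)$ and at most every score on $S(\bar\alpha)$, which is the Karush–Kuhn–Tucker condition at $\bar\alpha$.

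## Appendix A

This example is not used in the proof. It shows that (3) cannot be replaced by the weaker requirement that $I^k$ contain a highest-scoring index of $R^k$ and $J^k$ a lowest-scoring index of $S^k$.

Take $l=8$, $C=1$, $\tau=1/32$, and

$$
y=(1,1,1,-1,-1,-1,1,-1)',\qquad Q=\operatorname{diag}\big(\tfrac12,\tfrac12,\tfrac12,\tfrac12,\tfrac12,\tfrac12,1,1\big).
$$

Let $\alpha_7=\alpha_8=3/4$ and write $z_p=1-\alpha_p$ for $p\le6$. The scores are $g_p=y_p(1+z_p)/2$ for $p\le6$, and $g_7=-g_8=1/4$. The equality constraint says that $z$ has the same sum on the blocks $\{1,2,3\}$ and $\{4,5,6\}$.

Suppose that, up to order, $z$ equals $(3\delta,0,0)$ on one block and $(2\delta,\delta,0)$ on the other, where $0<\delta\le1/4$. From each block, select the index with the largest $z_p$ and one index with $z_p=0$. The two indices with the largest $z_p$ are the highest-scoring index of $R$ and the lowest-scoring index of $S$. Of the other two, the one with $y_p=-1$ lies in $R$ and the one with $y_p=1$ lies in $S$. So the weaker requirement holds with $q_1=q_2=2$.

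Subproblem (4) changes the four selected values as follows:

$$
(3\delta,\ 0;\ 2\delta,\ 0)\ \longmapsto\ (2\delta/3,\ \delta/3;\ 0,\ 0).
$$

Indeed, the new point is feasible, and the partial derivatives of the objective of (4) with respect to $z_p$ are $(1+z_p)/2+(z_p-z_p^k)/16$. At the new point they equal $1/2+3\delta/16$ for both positive selected variables, and they are positive for the two selected variables at zero. The Karush–Kuhn–Tucker conditions of (4) therefore hold.

The new point has the original form, with the blocks exchanged and $\delta$ replaced by $\delta/3$. Repeating the step gives a sequence converging to $(1,1,1,1,1,1,\tfrac34,\tfrac34)'$. This point is not optimal, since $e$ is feasible and has a smaller objective value.
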